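# A NECESSARY AND SUFFICIENT CONDITION FOR GRAVES'S EXISTENCE THEOREM IN PROBLEMS OF MAYER

Claude

*Autonomous unpublished manuscript*

Let a curve $C$ be given by absolutely continuous functions $y_i(x)$ $(a\le x\le b;\ i=1,\dots,k)$, and let further functions $z_\sigma(x)$ $(\sigma=1,\dots,s)$ be attached to it by the equations

$$z'=h(x,y,y',z),\qquad z(a)=\zeta. \tag{1}$$

We consider the problem of minimizing $g[a,b,y(a),y(b),\zeta,z(b)]$, where $g$ is non-decreasing in the end values $z(b)$. Graves¹ proved that under conditions of growth and integrability the minimum exists in every bounded quasi-closed class of elements $(C,\zeta)$. His theorem has two structural hypotheses. Each $h_\sigma$ is convex in $y'$, and each $h_\sigma$ increases with every $z_\rho$, except that an equation standing alone in a triangular arrangement may decrease in its own variable.

The purpose of this paper is to find the exact condition which should replace these two hypotheses. It is the condition (W) of §1, and it says that the end values need not rise when the initial values are lowered infinitesimally by a convexity defect of $h$. We assume that $h$ is continuous and satisfies a lower bound, an integrability condition and a condition of superlinear growth, all of which follow from the hypotheses of Graves. We then prove that (W) gives a minimum in every problem of his type which has a bounded minimizing sequence. If the region of $xy$-space is open, (W) is also necessary for this conclusion. No derivatives of $h$ are used, and the solutions of (1) need not be unique. The necessity refers to the whole family of problems belonging to a system (1); a particular problem may have a minimum although (W) fails.

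When $h$ has a suitably bounded continuous derivative in $z$, (W) is the condition of Weierstrass along every arc, for all multipliers with non-negative end values. It cannot be decided by inspecting $h$ near single points. For example, the system

$$z_1'=y'^2,\qquad z_2'=y'^2+1+\cos z_1 \tag{2}$$

has the existence property on the strip $0<x<l$ if and only if $l\le1$.

When $h$ does not contain $z$, (W) is convexity in $y'$, whose equivalence with the semi-continuity of integrals goes back to Tonelli and was given general form by Olech and Ioffe.² Semi-continuity in problems of Mayer was studied by Manià before Graves, and by Tonelli and Magenes after him.³ The theorems of Filippov and Cesari⁴ require convexity of a set of velocities, which fails for (2). For one equation, (1) is the problem of Herglotz. For this Cannarsa, Cheng, Jin, Wang and Yan⁵ proved existence when $h$ is of class $C^1$, strictly convex and superlinear, and $h_z$ is bounded. Cheng, Zhao and Zhou⁶ treated systems with constant linear coupling, either cooperative or on a short interval, and left non-linear coupling aside. Other authors have obtained sufficient conditions for existence in non-convex control problems by examining the multipliers or the relaxed problem.⁷ I know of no earlier condition for the systems (1) which is both necessary and sufficient.

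For cooperative systems our argument is a modest extension of that of Graves, which he attributes to McShane. The main step is Theorem 2, which uses no order among the solutions. It replaces the comparison theorem by Nagumo's theorem on invariant sets, combined with the familiar device of following two vector fields alternately. The existence theorem is stated in §2 and proved in §3. In §4 we recover the theorem of Graves and derive the multiplier form of (W). In §5 we admit, under a different growth condition, functions $g$ which are not monotone. Part II treats the parametric problem, where no integrability hypothesis is needed.

> ¹ L. M. Graves, *The existence of an extremum in problems of Mayer*, Transactions of the American Mathematical Society, vol. 39 (1936). The labels (I)–(IX) and (L) below refer to the hypotheses of that paper.
>
> ² C. Olech, *Weak lower semicontinuity of integral functionals*, Journal of Optimization Theory and Applications, vol. 19 (1976); A. D. Ioffe, *On lower semicontinuity of integral functionals*, I, SIAM Journal on Control and Optimization, vol. 15 (1977), pp. 521–538.
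>
> ³ B. Manià, Rendiconti del Circolo Matematico di Palermo, vol. 58 (1934), pp. 285–310; E. Magenes, *Sui teoremi di Tonelli per la semicontinuità nei problemi di Mayer e di Lagrange*, Annali della Scuola Normale Superiore di Pisa, (2), vol. 15 (1950), pp. 113–125.
>
> ⁴ L. Cesari, *Optimization—Theory and Applications*, 1983.
>
> ⁵ *Herglotz' variational principle and Lax–Oleinik evolution*, arXiv:1907.05769, Proposition 1.2.
>
> ⁶ *Multi-objective Herglotz' variational principle and cooperative Hamilton–Jacobi systems*, arXiv:2104.07546, §2.2 and Theorem 5.1.
>
> ⁷ See T. Roubíček and W. H. Schmidt, Control and Cybernetics, vol. 30 (2001), no. 3; P. Pedregal and J. Tiago, arXiv:1401.5022; J.-M. Coron, L. Deng and X. Zhang, *A Palais–Smale type condition for optimal control problems*, arXiv:2610.13070. This use of multipliers goes back at least to Gabasov and Mordukhovich.

## PART I. THE NON-PARAMETRIC PROBLEM

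**1. Semi-continuity of the end values.** We write $\|\cdot\|$ for the maximum norm and $B_N$ for the cube $\|z\|\le N$. Inequalities between vectors, the positive and negative parts $z^\pm$, and the minimum $z\wedge u$ are taken component by component.

Let $\Omega$ be any set in $xy$-space. A curve is *admissible* if it is absolutely continuous and lies in $\Omega$. We allow $a=b$. A *solution along* $C$ is an absolutely continuous function on $[a,b]$ which satisfies the differential equations (1) almost everywhere. An element $(C,\zeta)$ is *admissible* if $C$ is admissible and carries a solution with $z(a)=\zeta$. Curves and solutions are extended as constants beyond their intervals, and $C_n\to C_0$ means that $a_n\to a_0$, $b_n\to b_0$, and $y_n\to y_0$ uniformly. Curves are *equally absolutely continuous* if their derivatives are uniformly integrable.

For a function $f(x,z)$, measurable in $x$ and continuous in $z$, let $|f(x)|_N$ be the maximum of $\|f(x,z)\|$ on $B_N$. We call $f$ *summable* if $|f(x)|_N$ is integrable for every $N$. A curve is *summable* if $h(x,y(x),y'(x),z)$ is summable. The system (1) is *cooperative* if each $h_\sigma$ is non-decreasing in every $z_\rho$ with $\rho\ne\sigma$. This is the condition of Müller and Kamke.

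The following hypotheses will be used.

(H1) $h(x,y,p,z)$ is continuous for $(x,y)$ in $\Omega$ and all $p,z$.

(H2) For each compact $A\subset\Omega$ there is a constant $c$ such that on $A$
$$h_\sigma(x,y,p,z)\ge-c(1+\|p\|)(1+z_\sigma^++\|z^-\|).$$

(H3) If $C$ is admissible and $h(x,y,y',u(x))$ is integrable for some $u$ of bounded variation, then $C$ is summable. For a cooperative system we ask only that $h(x,y,y',z\wedge u(x))$ be summable.

We assume (H1) throughout. A sufficient condition for (H3) is

$$\|h(x,y,p,z)\|\le c\,(1+\|p\|+\|h(x,y,p,\tilde z)\|), \tag{3}$$

with one constant $c$ for each compact set of points $(x,y,z,\tilde z)$.

A *defect* at the point $(x,y)$ is a function of $z$ of the form
$$J(z)=\theta h(x,y,p,z)+(1-\theta)h(x,y,q,z)-h(x,y,\theta p+(1-\theta)q,z),\qquad 0\le\theta\le1.$$
Our principal condition is the following.

(W) *For every solution $z$ along an admissible curve $C$, and every defect $J$ at the initial point of $C$, there are positive numbers $\epsilon_j\to0$ and solutions $z^j$ along $C$ such that*
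$$z^j(a)=z(a)-\epsilon_jJ(z(a))+o(\epsilon_j),\qquad z^j(b)\le z(b).$$

For a curve reduced to a point this says $J\ge0$. Thus (W) implies that each $h_\sigma$ is convex in $p$.

We shall need three known theorems.⁸

(A) Let $f(x,v,p)$ be lower semi-continuous, possibly $+\infty$, convex in $p$, and not less than $-c(1+\|p\|)$. If $v_n\to v$ strongly and $p_n\to p$ weakly in $L^1$ of a bounded interval, then $\int f(x,v,p)\,dx\le\liminf\int f(x,v_n,p_n)\,dx$.

(B) Let $p_n$ be measurable functions on a bounded interval with $\|p_n\|\le R$. There are a subsequence and a measurable family of probability measures $\nu_x$ on $\|p\|\le R$ such that $\int\phi(x,p_n(x))\,dx\to\iint\phi(x,p)\,d\nu_x\,dx$ for every bounded $\phi$ which is measurable in $x$ and continuous in $p$.

(C) Call $\lambda$ a *normal* to the closed set $D$ at $\xi$ if $\xi$ is a point of $D$ nearest to $\xi+\lambda$ in the Euclidean distance. Let $v$ be a bounded continuous vector field with $\lambda\cdot v(\xi)\le0$ for all such pairs. Then from each point of $D$ there issues a solution of $w'=v(w)$ which remains in $D$ for all positive time.

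> ⁸ For (A) see Ioffe, loc. cit. Theorem (B) is due to L. C. Young; see J. Warga, *Optimal Control of Differential and Functional Equations*, 1972, Chapter IV. For (C), a form of Nagumo's theorem, see Clarke, Ledyaev, Stern and Wolenski, *Nonsmooth Analysis and Control Theory*, 1998, Chapter 4, §2.

LEMMA 1. *Assume* (H2). *To each compact $A\subset\Omega$ and each $N>0$ there corresponds $N'\ge N$ with the following property. If $z$ is a solution along a curve in $A$ with $\int(1+\|y'\|)\,dx\le N$, and $z(a)\ge-N$, then $z(x)\ge-N'$ throughout. If also $z(b)\le N$, then $\|z(x)\|\le N'$ throughout.*

Put $m=c(1+\|y'\|)$. Almost everywhere $(z_\sigma^-)'\le m(1+\|z^-\|)$, so Gronwall's inequality gives $1+\|z^-\|\le N_1=(1+N)e^{cN}$. It follows that $(z_\sigma^+)'\ge-m(N_1+z_\sigma^+)$. Integrating backward from $b$, we find $z_\sigma^+\le(N_1+N)e^{cN}$ when $z(b)\le N$.

LEMMA 2. *Let $f$ be summable on $[a,b]$. Let $w_n$ be measurable functions on intervals $[a,d_n]\subset[a,b]$, with values in $B_N$, such that*
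$$\sup_{x\le d_n}\Big\|w_n(x)-\zeta-\int_a^xf(t,w_n(t))\,dt\Big\|\to0.$$
*Then for a subsequence $d_n\to d$ and $w_n(\min(x,d_n))\to w(\min(x,d))$ uniformly, where $w$ solves $w'=f(x,w)$, $w(a)=\zeta$, on $[a,d]$.*

The indefinite integrals are equicontinuous, because their integrands are dominated by $|f|_N$. The assertion follows from Ascoli's theorem and dominated convergence.

The cooperative case is disposed of by a comparison theorem.

THEOREM 1. *Let the system be cooperative and satisfy* (H2), (H3). *Let $C$ be admissible, and let $u$ be a function of bounded variation such that $h(x,y,y',u)$ is integrable and*

$$u(\beta)-u(\alpha)\ge\int_\alpha^\beta h(x,y,y',u)\,dx\qquad(a\le\alpha<\beta\le b). \tag{4}$$

*Then for each $\zeta\le u(a)$ there is a solution $z\le u$ along $C$ with $z(a)=\zeta$. In particular, such a system satisfies* (W) *if and only if each $h_\sigma$ is convex in $p$.*

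By (H3) and Carathéodory's theorem, the equation $z'=h(x,y,y',z\wedge u)$ has a solution with $z(a)=\zeta$, which can be continued as long as it stays bounded. Suppose that $\Delta=z_\sigma-u_\sigma$ is positive at a point $\beta$. Let $\alpha$ be the least upper bound of the points $x<\beta$ at which $\Delta(x)\le0$. On $(\alpha,\beta)$ the vectors $z\wedge u$ and $u$ have the same component of index $\sigma$, so $z_\sigma'\le h_\sigma(x,y,y',u)$ there. For each of the points $x$ just mentioned, (4) therefore gives
$$\Delta(\beta)\le\int_x^\alpha[z_\sigma'-h_\sigma(t,y,y',u)]\,dt.$$
Letting $x$ tend to $\alpha$, we obtain a contradiction. Hence $z\le u$, and $z$ solves (1). It is bounded below by Lemma 1, and so exists on $[a,b]$. For the last statement, take for $u$ the solution named in (W), and put $\zeta=u(a)-\epsilon J(u(a))$.

We turn to systems with no monotonicity. A *tube* along $C$ is a family of closed sets $D(x)$, $a\le x\le b$, in $z$-space with these two properties.

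(i) From each point of $D(x_1)$ there issues a solution along the arc $x_1\le x\le b$ of $C$ which satisfies $z(x)\in D(x)$.

(ii) If $\lambda$ is a normal to $D(x)$ at $\xi$, then $\lambda\cdot h(x,y(x),p,\xi)$ is convex in $p$.

A vector $F$ is an *excess* at $(x,y,z)$ if $\lambda\cdot F\ge0$ whenever $\lambda\cdot h(x,y,p,z)$ is convex in $p$. The excesses form a convex cone containing the values of the defects. By Jensen's inequality this cone also contains $\int h(x,y,p,z)\,d\nu-h(x,y,\int p\,d\nu,z)$ for each probability measure $\nu$ of compact support.

Finally, let an interval $[a,b]$ be given. We say that a function $w$ on an initial part $[a,d]$ of it is *of type* $(N,Q,T)$ if its values lie in $Q\cap B_N$, and either $\|w(d)\|=N$, or $d=b$ and $w(b)\in T$.

LEMMA 3. *Let $D(x)$ be a tube along a summable curve $C$, and let $Q$ be a closed set containing every $D(x)$. Let $F(x,z)$ be summable, and suppose that for almost every $x$ it is an excess at $(x,y(x),z)$ for all $z$. If $\zeta\in D(a)$ and $\|\zeta\|<N$, then the equation*
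$$w'=h(x,y,y',w)-F(x,w),\qquad w(a)=\zeta,$$
*has a solution of type $(N,Q,D(b))$.*

We may suppose $a<b$. Write $f(x,z)=h(x,y,y',z)$. Extend $f$ and $F$ by zero outside $[a,b]$, and regard them as integrable functions of $x$ with values in the separable space of continuous fields on $B_N$.

For $0\le\tau<\delta$, consider the step function equal to $F(t_i)$ on $[t_i,t_{i+1})$, where $t_i=\tau+i\delta$. Its $L^1$ distance from $F$, averaged over $\tau$, is
$$\frac1\delta\int_0^\delta\int|F(t+t')-F(t)|_N\,dt\,dt',$$
and this tends to zero with $\delta$. We can thus choose such step functions $F_m\to F$ in $L^1$, with meshes $\delta_m\to0$. We can also require that the nodes avoid $a$, $b$, and the exceptional set in the hypothesis.

Starting from $\zeta$, move a point as follows. Between nodes it follows a solution furnished by (i). At a node $t_i$ in $(a,b)$ the abscissa is held fixed, and the point follows for time $\delta_m$ a trajectory of the autonomous field $-F(t_i,\cdot)$ which remains in $D(t_i)$. Such a trajectory exists by (ii) and (C), after the field is multiplied by a non-negative cut-off equal to $1$ on $B_N$. We stop when the norm of the point first reaches $N$, or otherwise at $b$. Let $d_m$ be the final abscissa, and let $w_m(x)$ be the last position occupied at abscissa $x$. Then $w_m$ is of type $(N,Q,D(b))$.

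Let $\mu_m$ be the least upper bound of $\int(|f|_N+|F_m|_N)\,dx$ over intervals of length $\delta_m$, so that $\mu_m\to0$. The whole path described over one cell $[t_i,t_{i+1})$ has length at most $\mu_m$. Write $\omega(v,\cdot)$ for the modulus of continuity of a field $v$ on $B_N$. For a completed cell, the displacement at $t_i$ differs from $-\int_{t_i}^{t_{i+1}}F_m(t,w_m)\,dt$ by at most $\delta_m\,\omega(F(t_i),\mu_m)$. An incomplete cell contributes an error of at most $2\mu_m$. Hence for $x\le d_m$
$$\Big\|w_m(x)-\zeta-\int_a^x(f-F)(t,w_m)\,dt\Big\|\le2\mu_m+3\int|F_m-F|_N\,dt+\int\omega(F(t),\mu_m)\,dt.$$
The right side tends to zero, the last term by dominated convergence. Lemma 2 now gives a solution. It is of the required type because $Q$ and $D(b)$ are closed.

THEOREM 2. *Let the equally absolutely continuous curves $C_n$ lie in a compact set $A\subset\Omega$ and converge to $C_0$. Suppose that $C_0$ and all the $C_n$ are summable. Let $D_n(x)$ be a tube along $C_n$ $(n\ge1)$, and let $\zeta_n\in D_n(a_n)$ tend to $\zeta$. Denote by $Q$ the closure of the union of all the $D_n(x)$, and by $T$ the set of cluster points of sequences $\xi_n\in D_n(b_n)$. Then for each $N>\|\zeta\|$ the equations* (1) *along $C_0$, with initial value $\zeta$, have a solution of type $(N,Q,T)$.*

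We shall subtract excesses which remove both the concentration and the oscillation of the $y_n'$. Let $[\alpha,\beta]$ contain all the intervals $[a_n,b_n]$. For $n\ge0$ put $h_n(x,p,z)=h(x,y_n(x),p,z)$ on $[a_n,b_n]$, and $h_n=0$ elsewhere. The arguments $x,z$ will often be omitted. On bounded sets of $(p,z)$ the $h_n$ are uniformly bounded, and they converge uniformly to $h_0$ for each $x\ne a_0,b_0$. Also $y_n'\to y_0'$ weakly in $L^1(\alpha,\beta)$.

For $R\ge1$ let $p^R=p$ when $\|p\|\le R$, and $p^R=0$ otherwise. Put $\Sigma_n^R(p)=0$ in the first case, and
$$\Sigma_n^R(p)=h_n(p)+(\|p\|-1)h_n(0)-\|p\|\,h_n(p/\|p\|)$$
in the second. This is $\|p\|$ times a defect, and so is an excess. If $\kappa$ bounds $\|h\|$ for $(x,y)\in A$, $\|p\|\le1$, $z\in B_N$, then

$$|h_n(p)-\Sigma_n^R(p)-h_n(p^R)|_N\le2\kappa\|p-p^R\|. \tag{5}$$

Fix $\epsilon>0$. Since $C_0$ is summable, we can choose $M\ge1$ so that the set where $\|y_0'\|=M$ has measure zero and the inequalities

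$$\int\|r-r^M\|\,dx<\epsilon,\qquad\int|h_0(r^M)-h_0(y_0')|_N\,dx<\epsilon \tag{6}$$

hold for $r=y_0'$. By bounded convergence, both integrals are continuous functions of $r\in L^1$ at $r=y_0'$. So there is a positive $\gamma<\epsilon$ such that (6) holds whenever $\int\|r-y_0'\|\,dx\le\gamma$.

Next choose $R\ge1$ so that the functions $p_n=(y_n')^R$ satisfy $\int\|y_n'-p_n\|\,dx\le\gamma$ for all $n$. Pass to a subsequence as in (B), and put $r(x)=\int p\,d\nu_x$. The function $r-y_0'$ is the weak limit of $p_n-y_n'$, and therefore $r$ satisfies (6). Define
$$F_n=\Sigma_n^R(y_n')+\Big[\int h_n(p)\,d\nu_x-h_n(r)\Big]+\Sigma_n^M(r).$$
This is an excess along $C_n$. It is summable because $C_n$ is summable and $r$ is bounded. We have the identity
$$\begin{aligned}h_n(y_n')-F_n={}&\big[h_n(y_n')-\Sigma_n^R(y_n')-h_n(p_n)\big]+\Big[h_n(p_n)-\int h_n(p)\,d\nu_x\Big]\\&+\big[h_n(r)-\Sigma_n^M(r)-h_n(r^M)\big]+h_n(r^M).\end{aligned}$$
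Apply (5) to the first and third brackets. In the other two terms the arguments $p$ are bounded, so $h_n$ may be replaced by $h_0$ with an error whose integral tends to zero. With (6) this gives

$$h_n(y_n')-F_n=h_0(y_0')+o_n+e_n,\qquad\limsup\int|e_n|_N\,dx\le(4\kappa+1)\epsilon, \tag{7}$$

where $o_n=h_0(p_n)-\int h_0(p)\,d\nu_x$.

For large $n$, Lemma 3 gives a solution $w_n$ of $w'=h_n(y_n')-F_n$, $w(a_n)=\zeta_n$, of type $(N,Q,D_n(b_n))$, on an interval $[a_n,d_n]$. Extend it as a constant on both sides. If it ends at $b_n$ in $D_n(b_n)$, redefine $d_n=\beta$. In either case it satisfies its equation on $[\alpha,d_n]$.

By (7) the $w_n$ have uniformly bounded variation. By Helly's theorem we may suppose that they converge everywhere to a function $w^*$. The $o_n$ are uniformly bounded and equicontinuous on $B_N$, so
$$\int\|o_n(t,w_n)-o_n(t,w^*)\|\,dt\to0.$$
By (B), $\int_\alpha^xo_n(t,w^*(t))\,dt\to0$ for every $x$. The convergence is uniform, since the integrands are uniformly bounded. Consequently there are arbitrarily large $n$ for which
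$$\sup_{x\le d_n}\Big\|w_n(x)-\zeta-\int_\alpha^xh_0(t,y_0',w_n)\,dt\Big\|\le(4\kappa+2)\epsilon.$$

Choose one such function for each of the values $\epsilon=1,1/2,1/3,\dots$, with increasing indices $n$, and apply Lemma 2. The limit solves $w'=h_0(x,y_0',w)$, $w(\alpha)=\zeta$, and is of type $(N,Q,T)$ on $[\alpha,\beta]$. It is constant to the left of $a_0$ and to the right of $b_0$, so its restriction is the required solution.

THEOREM 3. *Assume* (H2), (H3) *and* (W). *Let the equally absolutely continuous curves $C_n$ lie in a compact set $A\subset\Omega$ and converge to $C_0$. Let $z_n$ be solutions along $C_n$ with $z_n(a_n)\to\zeta$ and $z_n(b_n)\to Z$. Then there is a solution $z$ along $C_0$ with $z(a_0)=\zeta$ and $z(b_0)\le Z$.*

By Lemma 1 the $z_n$ lie in a fixed cube. For $z$ in this cube and $(x,y)$ in $A$ we have

$$h_\sigma\ge-c_1(1+\|p\|). \tag{8}$$

Thus the negative parts of the $z_n'$ are uniformly integrable. If $a_0=b_0$, it follows that $\zeta\le Z$, which is the assertion.

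Let $a_0<b_0$. The $z_n$ have uniformly bounded variation, and we may suppose that they converge everywhere to a function $u$ of bounded variation. Apply (A) to $h_\sigma$, set equal to $+\infty$ when $(x,y)$ is outside $A$ or $z$ is outside the cube. This gives (4) along $C_0$ for $a_0<\alpha<\beta<b_0$. The uniform integrability just noted gives $u(a_0+)\ge\zeta$ and $u(b_0-)\le Z$. Redefine $u(a_0)=\zeta$ and $u(b_0)=Z$. In view of (8), $h(x,y_0,y_0',u)$ is integrable and (4) holds on the closed interval. If the system is cooperative, Theorem 1 completes the proof.

Otherwise (H3) shows that $C_0$ and all the $C_n$ are summable. Let $D_n(x_1)$ be the set of initial values of those solutions along the arc $x_1\le x\le b_n$ of $C_n$ whose end values are $\le z_n(b_n)$. These sets are closed by Lemmas 1 and 2. They clearly have property (i), and $z_n(a_n)\in D_n(a_n)$.

Let $\xi\in D_n(x_1)$, and let $J$ be a defect at $(x_1,y_n(x_1))$. By (W), $D_n(x_1)$ contains points $\xi-\epsilon_jJ(\xi)+o(\epsilon_j)$. If $\lambda$ is a normal at $\xi$, none of these points is nearer to $\xi+\lambda$ than $\xi$ is, and hence $\lambda\cdot J(\xi)\ge0$. This is property (ii).

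We may therefore apply Theorem 2, and every point of its set $T$ is $\le Z$. It remains to choose $N$ so that the norm $N$ cannot be reached. By the first part of Lemma 1, all solutions issuing from $\zeta$ along initial arcs of $C_0$ are $\ge-N_1$ for some $N_1$. By the second part, the points of the sets $D_n(x)$ which are $\ge-N_1-1$ lie in a fixed cube $B_{N_2}$. So do the points of $Q$ which are $\ge-N_1$. Any $N$ greater than $N_2$ and $\|\zeta\|$ will serve.

**2. The existence theorem.** A class $K$ of admissible elements is *quasi-closed*, in the sense of Graves, if it contains each admissible element which is the limit of a sequence from $K$ with equally absolutely continuous curves. We minimize
$$I(C,z)=g[a,b,y(a),y(b),z(a),z(b)]$$
over the pairs in which $z$ is a solution along $C$ and $(C,z(a))$ belongs to $K$. The problem will be called *proper* if the following three conditions hold.

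(P1) $K$ is non-null and quasi-closed.

(P2) $g(a,b,\eta,Y,\zeta,Z)$ is lower semi-continuous, with values finite or $+\infty$, and is non-decreasing in $Z$.

(P3) There is a minimizing sequence whose curves lie in a compact subset of $\Omega$ and whose solutions are uniformly bounded.

We add one hypothesis on the system.

(H4) $\|h(x,y,p,z)\|/\|p\|\to\infty$ as $\|p\|\to\infty$, uniformly on compact sets of points $(x,y,z)$.

EXISTENCE THEOREM. *Let $h$ satisfy* (H1)–(H4). *If* (W) *holds, every proper problem has a minimum.*

*If* (W) *fails for a curve whose initial point is interior to $\Omega$, there is a proper problem with no minimum. In it $g$ is continuous and tends to $+\infty$ with each $Z_\sigma$. The class $K$ consists of all admissible elements whose curves lie in a compact set $A$, whose initial values $(a,y(a),\zeta)$ lie in a compact set $S$, and whose final abscissa is prescribed.*

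*In particular, when $\Omega$ is open,* (W) *is necessary and sufficient in order that every proper problem have a minimum.*

**3. Proof of the theorem.** Suppose that (W) holds, and take a minimizing sequence $(C_n,z_n)$ as in (P3). The inequality (8) is valid along it, and $|h_\sigma|=h_\sigma+2h_\sigma^-$. Hence
$$\int\|h(x,y_n,y_n',z_n)\|\,dx\le c_2+c_2\int\|y_n'\|\,dx.$$
By (H4), to each $L$ there corresponds an $R$ such that the integrand on the left is at least $L\|y_n'\|$ wherever $\|y_n'\|>R$. Taking $L=2c_2$, we see that both sides are bounded, say by $c_3$. For general $L$, the integral of $\|y_n'\|$ over the set where $\|y_n'\|>R$ is then at most $c_3/L$. Thus the curves are equally absolutely continuous.

For a subsequence we have $C_n\to C_0$, $z_n(a_n)\to\zeta$ and $z_n(b_n)\to Z$, with $C_0$ admissible. Theorem 3 gives a solution $z$ along $C_0$ with $z(a_0)=\zeta$ and $z(b_0)\le Z$. The element $(C_0,\zeta)$ lies in $K$ by (P1), and $I(C_0,z)\le\lim I(C_n,z_n)$ by (P2). This proves the first statement.

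For the second we attach zigzags, as in the classical proof for integrals, in front of the offending curve. Let (W) fail for the curve $C$, the solution $z$, and the defect $J$ formed with $p,q,\theta$ at the interior point $(a,\bar y)$. Then $p\ne q$ and $0<\theta<1$. Put $\zeta=z(a)$, $Z_0=z(b)$, and $r=\theta p+(1-\theta)q$. For small $\delta>0$ let $a_0=a-\delta$, and define on $[a_0,a]$
$$y_0=\bar y+(x-a)r,\qquad y_n=y_0+\phi_n(x)(p-q),\qquad\phi_n=2^{-n}(a-x)+\psi_n(x)\quad(n\ge2).$$
Here $\psi_n$ vanishes on $[a-\delta/n,a]$. On the rest of the interval it consists of congruent teeth, which rise from zero with slope $1-\theta$ and return with slope $-\theta$, and whose height is at most $2^{-n-1}\delta/n$. Then

$$2^{-n}\le\frac{\phi_n(x)}{a-x}\le\frac32\,2^{-n}\qquad(a_0\le x<a). \tag{9}$$

Let $C_0$ and $C_n$ be these arcs followed by $C$.

The slopes of the added arcs are bounded independently of $n$ and $\delta$. So for small $\delta$ the arcs lie in a fixed compact neighborhood of $(a,\bar y)$ in $\Omega$. Along them $\|h\|$ has a fixed bound $\kappa$ as long as its last argument is within distance $1$ of $\zeta$. We take $2\kappa\delta<1$.

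By Peano's theorem $z$ can be continued backward to a solution $z_n$ along $C_n$, with $\|z_n-\zeta\|\le\kappa\delta$ on $[a_0,a]$. We retain only a subsequence for which $z_n(a_0)$ has a limit $\zeta_\delta$. On $[a_0,a-\delta/n]$ the slope $y_n'$ takes the values $p-2^{-n}(p-q)$ and $q-2^{-n}(p-q)$ in the proportions $\theta$ and $1-\theta$. By the continuity of $h$, therefore,
$$\zeta_\delta=\zeta-\delta\,[\theta h(a,\bar y,p,\zeta)+(1-\theta)h(a,\bar y,q,\zeta)]+o(\delta).$$
Any solution $z^\delta$ along $C_0$ issuing from $\zeta_\delta$ stays within $2\kappa\delta$ of $\zeta$ on $[a_0,a]$. It consequently satisfies
$$z^\delta(a)=\zeta_\delta+\delta h(a,\bar y,r,\zeta)+o(\delta)=\zeta-\delta J(\zeta)+o(\delta).$$
Since (W) fails, we can fix $\delta$ so that *no solution along $C_0$ issuing from $\zeta_\delta$ has an end value $\le Z_0$*.

Let $A$ be the union of the curves $C_0$ and $C_n$. Let $S$ consist of the points $(a_0,y_n(a_0),z_n(a_0))$ and their limit $(a_0,y_0(a_0),\zeta_\delta)$. Both sets are compact. Let $K$ be the class described in the theorem, with final abscissa $b$, and put
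$$g=\|\eta-y_0(a_0)\|+\|(Z-Z_0)^+\|.$$
Then $I\ge0$ and $I(C_n,z_n)\to0$, and the problem is proper.

A pair with $I=0$ would start from $y_0(a_0)$, hence with the initial value $\zeta_\delta$, and would have an end value $\le Z_0$. The intervals in (9) are disjoint from one another and from zero. By continuity, a curve in $A$ which starts on $C_0$ cannot leave $C_0$ before $x=a$, and for $x\ge a$ the set $A$ consists of $C$ alone. So the curve of the pair would be $C_0$, contrary to the choice of $\delta$. The minimum does not exist, and the proof is complete.

**4. Special cases.** We first verify that the existence theorem of Graves is included. Take for $\Omega$ his compact set $A$, and put $g=+\infty$ outside its domain. His (III), (VII) and (VIII) imply (H1), (H2) and (H4). His (IV) makes the system cooperative, and his (VI) is convexity in $p$. Thus (W) will follow from Theorem 1 once (H3) is checked.

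For a function $h_\sigma$ which increases in every $z_\rho$, the requirement in (H3) is immediate. For one of the other kind, write $P(x,v,t)=h_\sigma(x,y,y',v,t)$, where $v$ stands for $z_1,\dots,z_{\sigma-1}$ and $t$ for $z_\sigma$. Then $P$ is non-negative, increasing in $v$, and decreasing in $t$. Condition (L) states that on any admissible curve, for continuous functions $v(x)$ and $t(x)$, the integrability of $P$ does not depend on the choice of $t(x)$.

Let $u$ be as in (H3), let $w=(u_1,\dots,u_{\sigma-1})$, and let $N\ge\sup\|u\|$. Then $P(x,w,N)$ is integrable, and we have to show that $P(x,w,-N)$ is. If it is not, its integral diverges in every neighborhood of some point $x_0$ on one side, say the right. Choose disjoint closed intervals in $(x_0,b]$, tending to $x_0$, on each of which the integral exceeds $1$. Put
$$v_\rho(x)=\inf_{x_0<x'\le b}\,[\,w_\rho(x')+m(x)|x-x'|\,],$$
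where $m$ is positive and continuous on $(x_0,b]$ and tends to infinity at $x_0$. Then $v\le w$, and $v$ is continuous, with the limit $w(x_0+)$ at $x_0$. As $m$ increases without bound, $v$ increases to $w$ almost everywhere. So $m$ can be taken so large on each chosen interval that the integral of $P(x,v,-N)$ over it exceeds $1$. On $[x_0,b]$ the function $P(x,v,N)$ is then integrable while $P(x,v,-N)$ is not. This contradicts (L).

Graves evaluates $g$ on the least solution of (1), which gives the same minimum problem because $g$ is monotone. His Lemma 2, which rests on (II) and (IX), bounds the end values on a minimizing sequence. Since $h\ge0$, this gives (P3). His theorem is thus a special case of ours.

A single equation is always cooperative. For the problem of Herglotz on an open region, under (H1)–(H4), convexity in $p$ is therefore the exact condition. An instance is $h=(2+\sin z)\|p\|^2+|z|^{1/2}$, which is neither monotone nor Lipschitzian in $z$.

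For differentiable systems (W) takes a familiar form.

THEOREM 4. *Suppose that $h_z$ exists and is continuous, and that $\|h_z\|\le c(1+\|p\|+\|h\|)$, with one constant $c$ for each compact set of points $(x,y,z)$. Then* (H3) *holds, and* (W) *is equivalent to the following condition. For every solution $z$ along an admissible curve, and every solution of*
$$\lambda'=-\lambda\,h_z(x,y,y',z),\qquad\lambda(b)\ge0,$$
*the function $\lambda(x)\cdot h(x,y(x),p,z(x))$ is convex in $p$ for each $x$ in $[a,b]$.*

Gronwall's inequality on segments in $z$-space gives (3). Hence $h$ and $h_z$ are both summable along any curve which carries a solution $z$. By the usual theorem on differentiation with respect to initial values, the passage from initial to end values is then a local diffeomorphism near $z(a)$. Its Jacobian matrix $\Phi$ satisfies $\lambda(a)=\lambda(b)\Phi$.

If (W) holds, then $z^j(b)-z(b)=-\epsilon_j\Phi J+o(\epsilon_j)\le0$, where $J=J(z(a))$, and so $\Phi J\ge0$. Conversely, if $\Phi J\ge0$, the solutions with end values $z(b)-\epsilon_j\Phi J$ meet the requirement in (W). Finally, $\Phi J\ge0$ for all defects means that $\lambda(a)\cdot h$ is convex in $p$ at the initial point whenever $\lambda(b)\ge0$. The other values of $x$ are reached by passing to terminal subarcs.

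Thus the equations of variation have to carry the defects into the positive orthant, but need not carry the orthant into itself.⁹ For the system (2), which satisfies (H1)–(H4), $\lambda_2$ is constant, and the coefficient of $p^2$ in $\lambda\cdot h$ is
$$\lambda_1(b)+\lambda_2\Big(1-\int_x^b\sin z_1\,dt\Big).$$
This is never negative on a strip $0<x<l$ with $l\le1$. If $l>1$, it is negative for $y'=0$, $z_1=\pi/2$, $\lambda(b)=(0,1)$ and $b-x>1$. This proves the statement made about (2) in the introduction.

More generally, suppose that $h_z$ is continuous, with operator norm at most $k_0$, and that every defect satisfies $J_\sigma\ge\mu\|J\|$ for all $\sigma$, with a fixed $\mu>0$. On a strip of width $l$, $\Phi$ differs from the identity by at most $e^{k_0l}-1$. Hence (W) holds when $e^{k_0l}\le1+\mu$, whatever the signs of the coupling. This is a non-linear counterpart of the short-time condition of Cheng, Zhao and Zhou.

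> ⁹ Invariance of a field of cones under the equations of variation has been studied, for other purposes, by F. Forni and R. Sepulchre, *Differentially positive systems*, arXiv:1405.6298.

**5. Extensions.** Hypothesis (H2) excludes a negative linear coupling between different variables. To cover such cases we note that *the existence theorem remains true if* (H2) *and* (H3) *are replaced by the condition*
$$\|h(x,y,p,z)-h(x,y,p,0)\|\le c(1+\|p\|)(1+\|z\|),$$
*with one constant $c$ for each compact subset of $\Omega$.* This holds, for example, whenever $h_z$ is bounded.

Indeed, the proof of necessity used only (H1). In the proof of sufficiency the $z_n$ are bounded by (P3). The inequality (8) follows from convexity, since $h_\sigma(p)\ge h_\sigma(0)+\|p\|\,[h_\sigma(p/\|p\|)-h_\sigma(0)]$ for $\|p\|\ge1$. As in Theorem 3, $h(x,y_0,y_0',u)$ is integrable. Along each of the curves $C_0$ and $C_n$ we then have $\|h\|\le m(x)(1+\|z\|)$, with an integrable $m$ depending on the curve. These curves are thus summable, and Gronwall's inequality bounds their solutions in terms of the initial values. This shows that the sets $D_n(x)$ are closed, and that the norm $N$ is not reached along $C_0$ when $N$ is large. Theorem 2 applies as before.

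Theorem 2 makes no reference to the order of $z$-space, and so the monotonicity of $g$ can also be changed. Let $\preceq$ be any reflexive and transitive relation in $z$-space whose graph is closed.

THEOREM 5. *Let $\Omega$ be open and let* (H1) *hold. Let $\Psi(x,y,p)\ge0$ be continuous and convex in $p$. Suppose that on each compact subset of $\Omega$ the ratio $\Psi/\|p\|$ tends uniformly to infinity with $\|p\|$, and $\|h\|\le c(1+\Psi)(1+\|z\|)$ for some $c$. Then the following statements are equivalent.*

(a) *Condition* (W), *with $z^j(b)\preceq z(b)$ in place of $z^j(b)\le z(b)$, holds along all curves on which $\int\Psi\,dx$ is finite.*

(b) *Let $C_n\to C_0$ in a compact subset of $\Omega$, with $\int\Psi\,dx$ bounded, and let solutions $z_n$ along $C_n$ satisfy $z_n(a_n)\to\zeta$, $z_n(b_n)\to Z$. Then some solution along $C_0$ has $z(a_0)=\zeta$ and $z(b_0)\preceq Z$.*

(c) *Let $K$ be quasi-closed, and let $g$ be lower semi-continuous and non-decreasing in $Z$ for the relation $\preceq$. Suppose some minimizing sequence lies in a compact subset of $\Omega$ and has $z_n(a_n)$ and $\int\Psi\,dx$ bounded. Then $I$ has a minimum.*

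A bound for $\int\Psi\,dx$ makes the curves equally absolutely continuous, and by (A) it holds also for their limit. By Gronwall's inequality it bounds the solutions in terms of their initial values.

Assume (a), and define $D_n(x)$ as in Theorem 3, with $\preceq$ in place of $\le$. These sets are closed by the preceding bound and Lemma 2. They form a tube by (a) and transitivity. Every point of $T$ is $\preceq Z$, since the relation is closed. Theorem 2, with $N$ greater than the Gronwall bound along $C_0$, gives (b).

Statement (c) follows from (b) by passing to a convergent subsequence, as in §3. If (a) fails, we repeat the construction of §3 with $\preceq$ in place of $\le$. In $g$ we replace the term $\|(Z-Z_0)^+\|$ by the function equal to $0$ for $Z\preceq Z_0$ and to $1$ elsewhere. The resulting problem violates (c).

In particular, let $G(Z)$ be any continuous function, and let $Z\preceq\tilde Z$ mean $G(Z)\le G(\tilde Z)$. Then (b) is the lower semi-continuity of the least value of $G(z(b))$ on the sequences described. So under the hypotheses of Theorem 5, (a) is the exact condition for the semi-continuity of this single functional.

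## PART II. THE PARAMETRIC PROBLEM

**6. The existence theorem for rectifiable curves.** Now let $\Omega$ be a set in $y$-space, and let $h(y,p,z)$ be continuous and positively homogeneous of degree one in $p$. The admissible curves are the rectifiable curves in $\Omega$, taken with absolutely continuous representations $y(t)$, and convergence is that of Fréchet. A class is quasi-closed if it contains the admissible limits of its sequences of bounded length. Proper problems and the condition (W) are defined as before, except that $g$ does not contain $a$ and $b$.

On compact sets of points $(y,z)$ we have $\|h\|\le c\|p\|$. A solution is therefore a Lipschitzian function of the arc length. By change of variable, the solutions for different representations of a curve correspond to one another. The same inequality shows that (H3) always holds.

EXISTENCE THEOREM. *Let $h$ be continuous and positively homogeneous of degree one in $p$, and let it satisfy* (H2). *Suppose that some fixed linear combination of the $h_\sigma$ is positive whenever $p\ne0$. If* (W) *holds, every proper parametric problem has a minimum. If $\Omega$ is open, the converse is also true.*

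Along a minimizing sequence satisfying (P3), the given linear combination is at least a fixed positive multiple of $\|y_n'\|$. The lengths are therefore bounded. Represent the curves on $0\le t\le1$, with $t$ proportional to the arc length. They then satisfy a common Lipschitz condition, and a subsequence converges uniformly, together with the initial and end values of its solutions. Theorem 3, applied in $ty$-space, gives a minimizing pair as in §3.

If $\Omega$ is open and (W) fails, carry out the construction of §3 in $ty$-space and keep the same function $g$. Let $K$ consist of the elements $(C_n,z_n(a_0))$, together with their limit $(C_0,\zeta_\delta)$ if this is admissible. This class is quasi-closed, and the problem is proper. The greatest lower bound of $I$ is zero. It is not attained on any $C_n$, whose initial point differs from that of $C_0$, and it is not attained on $C_0$, by the choice of $\delta$.

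The parametric theorem of Graves is included, since his systems are cooperative and convex in $p$, and so satisfy (W) by Theorem 1.
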